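# Every Non-Polynomial Link Leaves the Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm whose weight vector is a linear combination of the embedded instances needs $\Omega(n)$ examples to learn the columns of the $n\times n$ Hadamard matrix, whatever the embedding. We determine which algorithms share this weakness when a link function is applied to the linear combination. With the best embedding, regularized least squares needs $\Theta(n^{1/d})$ examples if the link is a polynomial of degree $d$, and $\Theta(\log n)$ examples for *every* other link. So $p$-norm regularization needs $\Theta(n^{p-1})$ examples for $p=2,\frac43,\frac65,\dots$, and $\Theta(\log n)$ for all other $1<p<\infty$.

The reason is that each non-polynomial link is universal: on suitable fixed features, its convex training problem reproduces any on-line prediction rule. For the exponential link this can be done with an exact kernel, and a convex linear method then learns every efficiently learnable class.

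## 1 Introduction

A linear learner is specified by its features and its regularizer. For a separable regularizer the weight vector has the form
$$\mathbf w=f\Big(\boldsymbol\theta+\sum_t a_t\,\phi(\mathbf x_t)\Big),$$
where $\phi$ embeds the instances, $\boldsymbol\theta$ is a start vector, and the *link* $f$ acts on each component. Kernel algorithms use the identity link. The Exponentiated Gradient (EG) family uses $f=\exp$ (Kivinen and Warmuth, 1997).

Warmuth and Vishwanathan (2005) showed that features cannot make up for the choice of the identity link. Let the instances be the rows of the $n\times n$ Hadamard matrix and the targets its columns. After $k$ examples the average square loss is at least $1-\frac kn$ for every embedding, whereas EG needs only $O(\log n)$ examples. They attributed the success of EG to its constraints on the weights and to its pair of dual norms. They also pointed out its cost: in general EG must handle every feature explicitly. Their stated aim was to find out which linear algorithms suit which problems.

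We answer this question for arbitrary embeddings and all links. The dividing line is neither the presence of constraints nor the size of a margin. It is whether the link is a polynomial (Theorem 1).

| Regularizer | Link $f(s)$ | Examples needed with the best embedding |
|---|---|---|
| $\lVert\mathbf w\rVert_2^2$ | $s$ | $\Theta(n)$ |
| $\lVert\mathbf w\rVert_p^p$, $p=\frac43,\frac65,\frac87,\dots$ | $s^3,s^5,s^7,\dots$ | $\Theta(n^{p-1})$ |
| $\lVert\mathbf w\rVert_p^p$, any other $1<p<\infty$ | $\operatorname{sign}(s)\lvert s\rvert^{1/(p-1)}$ | $\Theta(\log n)$ |
| squared distance, with $\mathbf w\ge0$ | $\max(0,s)$ | $\Theta(\log n)$ |
| unnormalized relative entropy | $e^s$ | $\Theta(\log n)$ |

The lower bounds allow arbitrary coefficients $a_t$. The upper bounds hold for ordinary regularized least squares, with an embedding fixed before any data is seen. Thus the linear lower bound for $p=2$ becomes logarithmic at $p=1.999$ and at $p=2.001$.

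The Hadamard problem is only one application. Given any non-polynomial link and any on-line prediction rule, we construct an embedding on which least squares reproduces the rule (Theorem 3). A class with mistake bound $B$ is then learned from $O(B/\epsilon)$ examples under every distribution.

We also show that a learner can leave the span and keep the kernel trick. For the exponential link and any efficiently learnable class, there is an embedding that learns the class and whose sum over all features can be evaluated exactly in polynomially many operations (Theorem 5). Lower bounds for kernel methods are often read as limits of convex learning with fixed features. Our results show that they do not extend that far.

All upper bounds come from one construction (Lemma 2). Convexity forces the influence between two examples to be mutual. By giving the examples very different scales we make it negligible in one direction, and the coefficients $a_t$ then behave like the units of a feed-forward network with activation $f$. The resulting embeddings are very large and badly conditioned. They show what is possible in principle and are not meant for practice.

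**What Remains Open:** Warmuth and Vishwanathan also asked about *thresholded* predictions with the identity link. We do not settle that question. For the recursively defined Hadamard matrix, dimension $n^{o(1)}$ suffices for constant error (Bindua et al., 2026), and Wunderlich (2026) proves a lower bound under a margin assumption.

**Related Work:** The lower bound for the identity link has been extended to transfer functions at the output (Dereziński and Warmuth, 2014), to general classes (Kamath et al., 2020), and to two-layer linear networks (Warmuth et al., 2020). Known positive results adapt the regularizer to the problem (Srebro et al., 2011). For example, the $p$-norm algorithms match EG when the dual exponent grows like $\log n$ (Gentile and Littlestone, 1999). Here the regularizer is fixed and only the embedding varies.

Salzo et al. (2018) observed that even dual exponents lead to tensor kernels. Our lower bound simply combines this kind of expansion with the rank argument of Warmuth and Vishwanathan. The new content is in the upper bounds.

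Several ingredients are borrowed. The special role of polynomials is familiar from the approximation theory of neural networks (Leshno et al., 1993, Pinkus, 1999), and Lemma 1 is a classical fact of that kind. Separating scales to make a symmetric system triangular appears in Xie and Seung (2003) and Carlier et al. (2010).

The closest result to Theorem 5 is that of Abbe and Sandon (2020), who show that stochastic gradient descent on a designed deep network emulates any efficient learner. Our training problem is convex and our features are fixed. Multiplicative updates can be hard to kernelize (Khardon et al., 2001). We evaluate our kernel by sums and products, as Takimoto and Warmuth (2003) do for path kernels.

## 2 Links and Hadamard Matrices

A *link* is a continuous non-decreasing function $f:\mathbb R\to\mathbb R$ that is strictly increasing on some interval. Let $F$ be an antiderivative of $f$ and $F^*$ its convex conjugate. Since $F$ is differentiable, $F^*$ is strictly convex on its domain.

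The instance domain $\mathcal X$ is finite and the labels are $\pm1$. A *setup* consists of an embedding $\phi:\mathcal X\to\mathbb R^D$, a start vector $\boldsymbol\theta\in\mathbb R^D$, and a trade-off parameter $\eta>0$. Given a sample $(\mathbf x_1,y_1),\dots,(\mathbf x_k,y_k)$, *least squares with link $f$* predicts $\langle\mathbf w,\phi(\mathbf x)\rangle$ on $\mathbf x$, where $\mathbf w$ minimizes
$$\sum_i\big(F^*(w_i)-\theta_iw_i\big)+\frac\eta2\sum_t\big(y_t-\langle\mathbf w,\phi(\mathbf x_t)\rangle\big)^2. \tag{1}$$
Up to a constant, the first sum is the Bregman divergence between $\mathbf w$ and the initial weights $f(\boldsymbol\theta)$. For $\boldsymbol\theta=\mathbf 0$ and the power links of the table, it is $\frac1p\|\mathbf w\|_p^p$.

The subgradient condition for (1) holds whenever
$$\mathbf w=f\Big(\boldsymbol\theta+\sum_ta_t\phi(\mathbf x_t)\Big),\qquad a_t=\eta\big(y_t-\langle\mathbf w,\phi(\mathbf x_t)\rangle\big). \tag{2}$$
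Any solution of (2) therefore gives the unique minimizer. Define the *kernel* of the setup as
$$\Psi(\mathbf x_1,\dots,\mathbf x_k;\mathbf a)=\sum_iF\Big(\theta_i+\sum_ta_t\phi_i(\mathbf x_t)\Big). \tag{3}$$
Equations (2) say that $\mathbf a$ minimizes the strongly convex function $\Psi-\langle\mathbf a,\mathbf y\rangle+\|\mathbf a\|^2/(2\eta)$, so a solution exists. To predict on $\mathbf x$, append it to the list and differentiate $\Psi$ in the new coefficient at zero. The algorithm thus needs the features only through $\Psi$. For the identity link and $\boldsymbol\theta=\mathbf 0$, this is half the quadratic form of the usual kernel matrix.

Let $n=2^m$. We index the Hadamard matrix by $\mathbb F_2^m$, so that $H_{\mathbf x,\mathbf z}=(-1)^{\mathbf x\cdot\mathbf z}$. All its singular values are $\sqrt n$. The training instances are drawn independently and uniformly, and the square loss is averaged over all $n$ rows. Let $k_f(n,\epsilon)$ be the least sample size for which some setup has expected loss at most $\epsilon$ on every target column.

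**Theorem 1.** *Fix a link $f$ and $0<\epsilon<1$. Then*
$$k_f(n,\epsilon)=\begin{cases}\Theta(n^{1/d})&\text{if $f$ is a polynomial of degree $d$,}\\ \Theta(\log n)&\text{otherwise.}\end{cases}$$
*The upper bounds hold with $\boldsymbol\theta=\mathbf 0$ if $f$ is a polynomial, and also if $f$ is odd and strictly increasing.*

The proof is completed in Section 6.

## 3 Polynomial Links Lead to Large Loss

A polynomial link enlarges the span, but only to polynomial dimension.

**Theorem 2.** *Let $f$ be a polynomial of degree $d$. Fix any embedding, any start vector and any $k$ rows of $\mathbf H$. For each target, choose any weight vector of the form $f(\boldsymbol\theta+\sum_ta_t\phi(\mathbf x_t))$. Then the square loss, averaged over all rows and targets, is at least $1-\binom{k+d}{d}/n$.*

*Proof.* The prediction on row $\mathbf x$ is a polynomial of degree at most $d$ in $a_1,\dots,a_k$. Its coefficients do not depend on the target. There are $r=\binom{k+d}d$ monomials, so the $n\times n$ matrix of all predictions has rank at most $r$. By the Eckart–Young theorem, its squared Frobenius distance from $\mathbf H$ is at least $(n-r)n$. ■

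The next lemma shows that no other link admits such a rank bound, even for $k=2$.

**Lemma 1.** *Let $f$ be continuous and not a polynomial. Let $\mathbf p_1,\dots,\mathbf p_r$ be non-zero vectors, no two of them proportional. Then any $r$ values at these points are interpolated by a function $\mathbf p\mapsto\sum_{j=1}^rc_jf(\langle\mathbf b_j,\mathbf p\rangle)$.*

*Proof.* It suffices to show that the vectors $(f(\langle\mathbf b,\mathbf p_i\rangle))_{i\le r}$ span $\mathbb R^r$ as $\mathbf b$ varies. Otherwise $\sum_i\lambda_if(\langle\mathbf b,\mathbf p_i\rangle)=0$ for all $\mathbf b$, with $\lambda_1\ne0$, say.

For $i\ge2$ choose $\mathbf h_i$ orthogonal to $\mathbf p_i$ with $\langle\mathbf h_i,\mathbf p_1\rangle=1$. Taking a difference in $\mathbf b$ with step $t\mathbf h_i$ removes the $i$th term. After all $r-1$ differences, we find that the $(r-1)$st difference of $f$ vanishes for every step $t$. Each convolution of $f$ with a smooth bump function is then a polynomial of degree less than $r-1$. Hence so is $f$, a contradiction. ■

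Applying the lemma to the points $(1,\mathbf p_i)$ shows that any values at $r$ distinct points are interpolated by $r$ terms of the form $c\,f(\theta+\langle\mathbf b,\mathbf p\rangle)$.

High rank alone does not give a learning algorithm. In (1) the coefficients are dictated by the labels, and every feature used for prediction also takes part in training. We deal with both difficulties next.

## 4 Embeddings That Compute

Choose $\theta_*$ and $\kappa>0$ such that $f$ is strictly increasing on $[\theta_*-3\kappa,\theta_*+3\kappa]$. Take $\theta_*=0$ and $\kappa=1$ if $f$ is strictly increasing everywhere. Put
$$\Delta=f(\theta_*+\kappa)-f(\theta_*-\kappa),\qquad g(\alpha)=\frac{f(\theta_*+\kappa\alpha)-f(\theta_*-\kappa\alpha)}\Delta.$$
Then $g$ is odd, it is strictly increasing on $[-3,3]$, and $g(1)=1$.

A *network* consists of a finite set $U$ of nodes and a map $\pi:\mathcal X\to U$. Each node $u$ has a level $\ell(u)\in\{1,\dots,L\}$, a gain $\gamma_u>0$, and a function
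$$P_u(\boldsymbol\alpha)=\sum_{j\in J_u}c_j\,f(\theta_j+\langle\mathbf b_j,\boldsymbol\alpha\rangle),\qquad\boldsymbol\alpha\in\mathbb R^U.$$
The index sets $J_u$ are finite and disjoint. For $j\in J_u$, the vector $\mathbf b_j$ is supported on nodes of level below $\ell(u)$.

Given a sample, let $n_u$ be the number of examples with $\pi(\mathbf x_t)=u$. If $n_u>0$, we call $u$ *occupied* and write $\bar y_u$ for the average label of these examples. The *ideal state* $\boldsymbol\alpha^*$ is defined level by level. At an unoccupied node $\alpha_u^*=0$. At an occupied node,
$$\gamma_u\,g(\alpha_u^*)+P_u(\boldsymbol\alpha^*)=\bar y_u. \tag{4}$$
The sample is *admissible* if each of these equations has a solution in $[-2,2]$. The *ideal prediction* at $u$ is $\bar y_u$ if $u$ is occupied, and $P_u(\boldsymbol\alpha^*)$ otherwise.

**Lemma 2.** *For every network and every $\delta>0$ there is a setup with the following property. On every admissible sample, of any size, the least squares prediction on every $\mathbf x$ is within $\delta$ of the ideal prediction at $\pi(\mathbf x)$. Each component of the start vector is $\theta_*$ or one of the $\theta_j$.*

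*Proof.* Let $K$ be a large integer, and put
$$M_u=K^{2(L-\ell(u))},\qquad s_u=\kappa\Delta M_u/\gamma_u,\qquad\eta=K\max_us_u.$$
We define $\phi$ on nodes and set $\phi(\mathbf x)=\phi(\pi(\mathbf x))$. Each node $u$ contributes two kinds of features.

- *Private features.* There are $M_u$ copies of each of two features, with start value $\theta_*$. They take the values $\kappa/s_u$ and $-\kappa/s_u$ at $u$, and zero elsewhere.
- *Reading features.* For each $j\in J_u$ there are $KM_u$ copies of a feature with start value $\theta_j$. It takes the value $c_j/(KM_u)$ at $u$, and the value $b_{j,v}/s_v$ at each node $v\neq u$.

Consider the weight vector $\mathbf w(\boldsymbol\alpha)=f(\boldsymbol\theta+\sum_us_u\alpha_u\phi(u))$. The private features of $u$ have weights $f(\theta_*\pm\kappa\alpha_u)$. The reading feature $j\in J_u$ has weight $f(\xi_j)$, where
$$\xi_j=\theta_j+\langle\mathbf b_j,\boldsymbol\alpha\rangle+\frac{c_j\kappa\Delta}{K\gamma_u}\,\alpha_u.$$
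So the prediction at $u$ is
$$Y_u(\boldsymbol\alpha)=\gamma_ug(\alpha_u)+\sum_{j\in J_u}c_jf(\xi_j)+\frac{\gamma_u}{\kappa\Delta}\sum_{v:\,\ell(v)>\ell(u)}\frac{KM_v}{M_u}\sum_{j\in J_v}b_{j,u}f(\xi_j).$$
In the last term $KM_v/M_u\le1/K$. Therefore
$$\tau:=\frac3K+\max_u\ \max_{\boldsymbol\alpha\in[-3,3]^U}\big|Y_u(\boldsymbol\alpha)-\gamma_ug(\alpha_u)-P_u(\boldsymbol\alpha)\big|$$
tends to zero as $K\to\infty$.

Now fix an admissible sample. Among the vectors in $[-3,3]^U$ that vanish at the unoccupied nodes, let $\boldsymbol\alpha$ minimize
$$\sum_iF\Big(\theta_i+\sum_us_u\alpha_u\phi_i(u)\Big)+\sum_{u\text{ occupied}}\Big(\frac{s_u^2\alpha_u^2}{2\eta n_u}-s_u\alpha_u\bar y_u\Big).$$
The partial derivative at an occupied node is $s_uE_u$, where
$$E_u=Y_u(\boldsymbol\alpha)+\frac{s_u\alpha_u}{\eta n_u}-\bar y_u.$$
If $\alpha_u>\alpha_u^*$, then $\alpha_u>-3$, and minimality gives $E_u\le0$. Likewise $\alpha_u<\alpha_u^*$ gives $E_u\ge0$. In both cases, subtracting (4) yields
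$$\gamma_u\,|g(\alpha_u)-g(\alpha_u^*)|\le\tau+|P_u(\boldsymbol\alpha)-P_u(\boldsymbol\alpha^*)|. \tag{5}$$

The right side involves only lower levels. The functions $P_u$ and $g^{-1}$ are uniformly continuous on the relevant compact sets, and they do not depend on $K$. By induction on the level, $\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_\infty\to0$ as $K\to\infty$, uniformly over admissible samples.

For large $K$ it follows that all $|\alpha_u|<3$, and so $E_u=0$ at every occupied node. Put $a_t=\eta(y_t-Y_{\pi(\mathbf x_t)}(\boldsymbol\alpha))$. The equation $E_u=0$ says that the coefficients of the examples at $u$ sum to $s_u\alpha_u$. Hence $\mathbf w(\boldsymbol\alpha)$ satisfies (2) and is the least squares solution. Its predictions $Y_u(\boldsymbol\alpha)$ converge uniformly to $\gamma_ug(\alpha_u^*)+P_u(\boldsymbol\alpha^*)$, which are the ideal predictions. ■

## 5 All Other Links Are Universal

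Fix an order on $\mathcal X$. A sample is *consistent* if no instance occurs in it with both labels. For such a sample $S$, let $S_{<\mathbf x}$ be the set of its examples whose instances precede $\mathbf x$.

A *prediction rule* is any function $A(S_{<\mathbf x},\mathbf x)$ with values in $[-1,1]$. Every deterministic on-line algorithm gives such a rule, by processing the examples in the fixed order. The rule is *odd* if negating all labels negates its prediction.

**Theorem 3.** *Let $f$ be a non-polynomial link, $A$ a prediction rule, and $\delta>0$. There is a setup such that, for every consistent sample $S$, least squares predicts within $\delta$ of the label on each training instance, and within $\delta$ of $A(S_{<\mathbf x},\mathbf x)$ on every other instance $\mathbf x$. If $f$ is odd and strictly increasing and $A$ is odd, then we can take $\boldsymbol\theta=\mathbf 0$.*

*Proof.* Assume $\delta<1$. Make each instance a node of gain 2, whose level is its position in the order. We define the functions $P_{\mathbf x}$ one after another so that, for every consistent sample,
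$$P_{\mathbf x}(\boldsymbol\alpha^*)=(1-\delta/2)\,A(S_{<\mathbf x},\mathbf x). \tag{6}$$

Suppose this has been done for all nodes before $\mathbf x$. At each such node $u$ we have $|P_u(\boldsymbol\alpha^*)|<1$. So if $u$ is occupied, then (4) has a solution in $(-1,1)$ that is non-zero and has the sign of the label.

Let $\mathbf p$ be the part of $\boldsymbol\alpha^*$ before $\mathbf x$. It is determined by $S_{<\mathbf x}$. Conversely, its support and signs determine $S_{<\mathbf x}$. Thus (6) prescribes values at finitely many distinct points, and Lemma 1 supplies $P_{\mathbf x}$. At the end every consistent sample is admissible, and we apply Lemma 2 with accuracy $\delta/2$.

In the odd case we use no offsets $\theta_j$, so each $P_u$ is odd. Negating the labels then negates $\mathbf p$. The first non-zero entry of $\mathbf p$ is always $\pm g^{-1}(1/2)$. Hence two non-zero states can be proportional only with ratio $\pm1$. Use Lemma 1 to satisfy (6) at the states whose first non-zero entry is positive. Oddness gives (6) at their negatives and at $\mathbf 0$. Since $\theta_*=0$, the start vector vanishes. ■

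On-line guarantees now transfer to least squares.

**Corollary 1.** *Let $f$ be a non-polynomial link, $\mathcal C$ a class of targets, and $\delta>0$. For each of the following bounds there is a setup such that the bound holds for the expected square loss, for all distributions, all targets in $\mathcal C$ and all sample sizes $k$.*

1. *$\frac{4B}{k+1}+\delta$, if $\mathcal C$ has a deterministic on-line algorithm with mistake bound $B$.*
2. *$\frac{4\log_2(2|\mathcal C|)}{k+1}+\delta$. Here we can take $\boldsymbol\theta=\mathbf 0$ if $f$ is odd and strictly increasing.*
3. *$\frac{4v(1+\ln(k+1))}{k+1}+\delta$, if $\mathcal C$ has VC dimension $v$. Here the setup is random, and the expectation includes its choice.*

*Proof.* By Theorem 3 it suffices to analyze the predictor that memorizes the training set and follows $A$ elsewhere. Draw $k+1$ examples, and run $A$ through the distinct ones in the fixed order. Now hold out one of the $k+1$ draws as the test example. If its instance occurs in another draw, the loss is zero. Otherwise the loss is exactly that of $A$ on this instance during the run. By exchangeability, the expected test loss is at most the expected total loss of the run divided by $k+1$.

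Each mistake costs at most 4, which proves Part 1.

For Part 2 use the Halving algorithm (Littlestone, 1988) on $\mathcal C\cup(-\mathcal C)$, predicting 0 on ties. This rule is odd, and every incorrect prediction at least halves the set of consistent targets.

For Part 3 choose the order at random and use the one-inclusion rule of Haussler et al. (1994). On any $j$ distinct instances labeled by a target, this rule errs on at most $v$ of the $j$ leave-one-out problems. So it errs at step $j$ of the run with probability at most $v/j$. ■

For the Hadamard problem, Part 2 gives expected loss at most $4(\log_2n+1)/(k+1)+\delta$.

This cannot be explained by a large margin. Let $\frac1p+\frac1q=1$. By Riesz–Thorin interpolation, $\mathbf H/n$ has norm at most $n^{-\min(1/p,1/q)}$ on $\ell_q$. Apply this to each feature and use Hölder's inequality. If $\|\mathbf w_{\mathbf z}\|_p\le1$ and $\|\phi(\mathbf x)\|_q\le1$ for all $\mathbf z$ and $\mathbf x$, then
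$$\frac1{n^2}\sum_{\mathbf x,\mathbf z}H_{\mathbf x,\mathbf z}\langle\mathbf w_{\mathbf z},\phi(\mathbf x)\rangle\le n^{-\min(1/p,1/q)}.$$
So for fixed $p$ the margin is polynomially small in every embedding, including those on which $O(\log n)$ examples suffice.

## 6 The Bound for Polynomial Links Is Tight

A polynomial link is strictly increasing and has odd degree $d$. We use it to multiply $d$ labels. This is useful because the label of $\mathbf u_1+\dots+\mathbf u_d$ is the product of the labels of the $\mathbf u_i$.

**Theorem 4.** *Let $f$ be a polynomial link of degree $d$, and fix $\epsilon>0$. Then $k_f(n,\epsilon)=O(n^{1/d})$, with $\boldsymbol\theta=\mathbf 0$.*

*Proof.* By Lemma 2 it suffices to bound the loss of the ideal predictions of a network without offsets. Each instance will be its own node. For $d=1$, take all $P_u=0$ and $\gamma_u=1$. This network memorizes the sample, and its expected loss is $(1-1/n)^k$.

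Let $d\ge3$. The power $s^d$ is a linear combination of $f(0),f(s),\dots,f(ds)$. Every homogeneous polynomial of degree $d$ is a linear combination of $d$th powers of linear forms. So every such polynomial in the lower-level variables is available as a function $P_u$, with no offsets.

Fix a constant $c$ and put $\beta=2^{-c}$. Let $I_1\subset\mathbb F_2^m$ be the subspace on which the first $c$ bits vanish, and $I_2$ the subspace on which the next $c$ bits vanish. The instances in $I_1\cup I_2$ get level 1, gain 1 and $P_u=0$. Their ideal state is the label if they are drawn, and 0 otherwise.

Every other instance $\mathbf x$ gets level 2. Let $T_{\mathbf x}$ be the set of tuples in $I_1\times I_2^{d-1}$ that have distinct entries and sum $\mathbf x$. Summation maps $I_1\times I_2^{d-1}$ linearly onto $\mathbb F_2^m$, and only $O(n^{d-2})$ tuples with a given sum have a repeated entry. Therefore $|T_{\mathbf x}|=(1-o(1))\beta^dn^{d-1}$. For $k=\lceil Cn^{1/d}\rceil$, put
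$$\mu=|T_{\mathbf x}|(k/n)^d=(1+o(1))(\beta C)^d,\qquad P_{\mathbf x}(\boldsymbol\alpha)=\frac1\mu\sum_{(\mathbf u_1,\dots,\mathbf u_d)\in T_{\mathbf x}}\alpha_{\mathbf u_1}\cdots\alpha_{\mathbf u_d}.$$
Choose the gain of $\mathbf x$ so large that every sample is admissible.

Let $Z$ count the tuples in $T_{\mathbf x}$ whose entries are all drawn. Then $P_{\mathbf x}(\boldsymbol\alpha^*)$ is $Z/\mu$ times the label of $\mathbf x$, so the loss on $\mathbf x$ is at most $(Z/\mu-1)^2$.

The probability that $j\le2d$ given distinct instances are all drawn is at most $(k/n)^j$. It is at least the probability that each is drawn exactly once, which is $(1-o(1))(k/n)^j$. Hence $E(Z)=(1-o(1))\mu$.

To bound $E(Z^2)$, group the pairs of tuples by their number $i$ of common instances. The pairs with $i=0$ contribute at most $\mu^2$, and those with $i=d$ at most $d!\,\mu$. For $0<i<d$, each tuple has $O(n^{d-i-1})$ partners, so the contribution is $O(\mu k^{d-i}/n)=o(1)$.

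It follows that $E\big((Z/\mu-1)^2\big)\le d!/\mu+o(1)$. The expected average loss is thus at most $2\beta+d!/(\beta C)^d+o(1)$. Choose first $c$ and then $C$ large enough. ■

*Proof of Theorem 1.* For polynomial links, combine Theorems 2 and 4. For all other links, the upper bound is Part 2 of Corollary 1. For the lower bound, choose the target uniformly. Given the sample, the label of any instance outside the $\mathbb F_2$-span of the training instances is uniform. So every algorithm has expected loss at least $1-2^k/n$ on some target. ■

## 7 Leaving the Span with a Kernel

So far we have ignored computation. We now take $f=F=\exp$, so that (1) is the batch form of unnormalized EG. Its kernel (3) is a partition function, which we will evaluate exactly. We count arithmetic operations and exponentials at unit cost, and return to precision after the proof.

Let $\mathcal X=\{\pm1\}^m$. A *learner with error $\epsilon$* for a class $\mathcal C$ consists of two Boolean circuits. The first maps $k_0$ examples, and possibly random bits, to a string $\mathbf z$. The second computes a prediction $h(\mathbf z,\mathbf x)$. For every distribution and every target in $\mathcal C$, the prediction on a fresh instance is wrong with probability at most $\epsilon$.

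**Theorem 5.** *Suppose $\mathcal C$ has a learner with error $\epsilon$ and total size $T\ge m+k_0$, and let $\delta>0$. There are a sample size $k=\operatorname{poly}(T/\epsilon)$ and a setup for the exponential link, determined by a random seed of polynomial length, with the following properties.*

1. *For every distribution and every target in $\mathcal C$, least squares on $k$ examples predicts within $\delta$ of the label of a fresh instance with probability at least $1-7\epsilon$. The probability is over the seed, the sample and the instance.*
2. *For any list of at most $k+1$ instances and any real coefficients, the kernel $\Psi$ and its gradient are evaluated exactly in $\operatorname{poly}(T/\epsilon)$ operations.*

The idea is to let a few training examples serve as data, while others serve as the gates of the learner.

*Proof.* Round $1/\epsilon$ and $k_0$ up to powers of two, with $k_0\ge1/\epsilon\ge2$. The learner ignores any extra examples. The probability bounds below remain valid for the original $\epsilon$.

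*The circuit.* There are $R=8k_0^2/\epsilon^3$ *cells*, each carrying $m+1$ signals. An empty cell carries zeros. A cell holding the example $(\mathbf x,y)$ carries $(y,yx_1,\dots,yx_m)$. Take a circuit with fan-in two over the alphabet $\{0,\pm1\}$ that finds the first $k_0$ non-empty cells, runs the learner on their examples, and outputs $\mathbf z$. The random bits of the learner are part of the seed.

Pad the number of gates to a power of two $G\ge R$, which is still polynomial in $T/\epsilon$. Let $k$ be the least power of two above $(G/\epsilon^2)\ln(G/\epsilon)$, and put $\rho=4k_0/(\epsilon k)$. Then $\rho\le\epsilon$.

*The network.* There is one node for each gate. In addition, each instance has an input node and an output node. The seed specifies a $(k+1)$-wise independent hash function, for example a random polynomial over a binary field. It determines $\pi(\mathbf x)$ as follows.

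- With probability $\rho/R$ for each cell, $\mathbf x$ is assigned to that cell and sent to its input node.
- With probability $\epsilon/G$ for each gate, $\mathbf x$ is sent to the node of that gate.
- Otherwise $\mathbf x$ is sent to its output node.

Input nodes have level 1, gain 1 and $P_u=0$. The signals of a cell are the components of $\sum_{\mathbf x}\alpha_{\mathbf x}(1,x_1,\dots,x_m)$, where the sum is over the input nodes assigned to the cell. These are linear forms in $\boldsymbol\alpha$. At the ideal state they have the intended values, unless two distinct training instances share a cell. We call that event a *collision*.

The gate nodes follow in topological order, with a common gain $\gamma$. The two inputs of a gate $u$ are cell signals or variables of earlier gates. By Lemma 1, a sum $N_u$ of nine exponentials of these inputs agrees with the gate on $\{0,\pm1\}^2$. Set $P_u=-\gamma N_u$. At an occupied gate, (4) becomes
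$$g(\alpha_u^*)=N_u+\bar y_u/\gamma.$$
Suppose there is no collision. As $\gamma\to\infty$, induction on the level shows that the ideal state tends to the values computed by the circuit, with unoccupied gates set to zero. The convergence is uniform, because there are finitely many discrete configurations and $|\bar y_u|\le1$.

The output nodes form the last level. Write $h$ with NAND gates and replace each gate by the polynomial $(1-a-b-ab)/2$, where $+1$ stands for true. For each bit of $\mathbf z$ substitute $\sinh(\alpha_u)/\sinh(1)$, where $u$ is the gate that computes the bit. Expanding without collecting terms gives the function of the output node of $\mathbf x$:
$$P_{\mathbf x}(\boldsymbol\alpha)=\sum_jc_j(\mathbf x)\,e^{\theta_j+\langle\mathbf b_j,\boldsymbol\alpha\rangle},\qquad c_j(\mathbf x)=\pm1. \tag{7}$$
The magnitudes of the constants are absorbed in the $\theta_j$. Since the bits of $\mathbf x$ are $\pm1$, only the signs in (7) depend on $\mathbf x$.

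Choose $\gamma$ so large that two conditions hold when there is no collision. First, all gate variables lie in $[-2,2]$. Second, if all gates are occupied and at least $k_0$ cells are non-empty, then $|P_{\mathbf x}(\boldsymbol\alpha^*)-h(\mathbf z,\mathbf x)|\le\delta/2$ for all $\mathbf x$.

Give the output nodes a common gain that makes every consistent sample without a collision admissible. Apply Lemma 2 with accuracy $\delta/2$. There are finitely many seeds, so the gains and $K$ can be chosen independently of the seed.

*The error.* Condition on the multiset of the $k$ training instances and the test instance. Let $W$ be its set of distinct elements. The test instance fails to reach its output node with probability $\rho+\epsilon\le2\epsilon$. A collision has probability at most $k^2\rho^2/(2R)=\epsilon$. Outside these two events, a test instance that occurs in the training set is predicted within $\delta$.

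It remains to treat a new test instance. If $|W|\le\epsilon k$, this case has probability at most $\epsilon$. Otherwise there are at least $\epsilon k$ distinct training instances, and three failures are possible.

- Some gate is unoccupied. This has probability at most $G(1-\epsilon/G)^{\epsilon k}\le\epsilon$.
- Fewer than $k_0$ distinct training instances are assigned to cells. Their number is binomial with mean at least $4k_0$. By Chebyshev's inequality, this has probability at most $1/k_0\le\epsilon$.
- The learner errs. By symmetry of the hash values, its input is a uniform tuple of distinct elements of $W$ other than the test instance. Each element of $W$ is a new test instance with probability at most $1/(k+1)\le1/|W|$. So this failure has probability at most the error of the learner when its $k_0+1$ instances are drawn from $W$ without replacement. Comparison with independent draws bounds that error by $\epsilon+\binom{k_0+1}2/|W|\le2\epsilon$.

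The total is at most $7\epsilon$, which proves Part 1.

*The kernel.* Given instances and coefficients, put $\alpha_u=s_u^{-1}\sum_{t:\pi(\mathbf x_t)=u}a_t$. At most $k+1$ of these values are non-zero. We sum the features of Lemma 2 node by node.

The private features of $u$ contribute $2M_u\cosh\alpha_u$. The reading features of a gate contribute nine exponentials with known multiplicities. By (7), the reading features of the output node $u$ of $\mathbf x$ contribute
$$KM_u\big(Q(\boldsymbol\alpha)\cosh t_u+P_{\mathbf x}(\boldsymbol\alpha)\sinh t_u\big),\qquad t_u=\frac{s_u\alpha_u}{KM_u},\qquad Q(\boldsymbol\alpha)=\sum_je^{\theta_j+\langle\mathbf b_j,\boldsymbol\alpha\rangle}.$$
The arithmetic circuit above evaluates $P_{\mathbf x}$. The same circuit evaluates $Q$ once all minus signs are changed to plus, including those inside $\sinh(\alpha_u)$, and the bits of $\mathbf x$ are set to 1.

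Since $Q$ does not depend on $\mathbf x$, all output nodes with $\alpha_u=0$ contribute the same amount. So do all input nodes with $\alpha_u=0$. We only need to count these nodes, and polynomially many terms remain. Differentiating this computation gives the gradient. ■

If $h$ has depth $O(\log T)$, then the scales of the construction have polynomial bit length. Indeed, (7) is then the expansion of a formula of polynomial size. On states in $[-3,3]^U$ with at most $k+1$ non-zero entries, all functions involved have Lipschitz constants $2^{\operatorname{poly}}$, and so does $g^{-1}$. There are polynomially many levels, so it suffices to take $\log\gamma$ polynomial in $T/\epsilon$ and $\log(1/\delta)$. On the same states $\tau\le2^{\operatorname{poly}}/K$, and (5) gives the same bound for $\log K$.

This applies to the Hadamard problem. Gaussian elimination is a learner with $k_0=\lceil m/\epsilon\rceil$, and a parity has logarithmic depth. So a multiplicative algorithm learns this problem with both the sample size and the cost of the kernel polynomial in $(\log n)/\epsilon$.

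## 8 Conclusion

When the embedding is unrestricted, the rank argument of Warmuth and Vishwanathan gives the right order of growth on the Hadamard problem for every polynomial link. For every other link, least squares can imitate any on-line learner. A lower bound for such a link must therefore restrict the embedding or the computation, unless it already follows from the difficulty of the class. For the exponential link, requiring an efficient kernel is still not enough to give a super-polynomial bound for any efficiently learnable class.

Two questions remain. Can the $p$-norm links also be given exact and efficient kernels? And how many examples does a given link need when the scales of the features are required to be comparable?

## References

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

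G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis*, 41(6), 2010.

M. Dereziński and M. K. Warmuth. The limits of squared Euclidean distance regularization. In *Advances in Neural Information Processing Systems 27*, 2014.

C. Gentile and N. Littlestone. The robustness of the $p$-norm algorithms. In *Proc. COLT*, pages 1–11, 1999.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. COLT*, 2020.

R. Khardon, D. Roth, and R. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. In *Advances in Neural Information Processing Systems 14*, pages 423–430, 2001.

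J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

S. Salzo, L. Rosasco, and J. Suykens. Solving $\ell^p$-norm regularization with tensor kernels. In *Proc. AISTATS*, 2018.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems 24*, 2011.

E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4:773–818, 2003.

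M. K. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625, 2020.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. COLT*, LNAI 3559, pages 366–381, 2005.

H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15(2):441–454, 2003.
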